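# Limits of MultiTask Learning Without a Shared Optimal Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Kpotufe showed that $N$ classification tasks with $n$ samples each can be aggregated into target rates that improve polynomially in $N\cdot n$, provided the learner knows how relevant each task is. Their theorem assumes that one classifier is optimal for all tasks. This assumption is unnecessary for a single source, and it looks mild in general, since their other conditions already force each source's optimal classifier to be optimal for the target. We show that nearly all the benefit of aggregation rests on it. Once it is removed, the following hold even for learners who know all transfer exponents.

- For linear classifiers, at every noise level, the minimax rate is that of the *best single dataset*, up to logarithmic factors.
- For noise-free tasks with transfer exponent $1$, the worst-case minimax rate over classes of log-cardinality $d$ is $d^2/(n\ell)$, up to a factor $\log^2(\ell/d)$, where $\ell=\min\{n,\,d+\ln N\}$. Extra tasks start to help only when there are exponentially many in $d$, and infinitely many can only square the single-task rate.
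- For noise-free tasks, if every $r$ sources share an optimal classifier, the worst-case rate is that of $r$ pooled datasets, up to logarithmic factors.

## 1 Introduction

In multitask learning, datasets $Z_t\sim P_t^n$, $t\in[N]$, are combined to improve performance on a target distribution $\mathcal D$. Hanneke and Kpotufe [HK22] observed that most risk bounds for this problem contain a term that does not decrease with $N$, and they identified a setting in which that term disappears. Suppose every source has *transfer exponent* $\rho$, that is, excess risks satisfy $\mathcal E_{\mathcal D}(h)\lesssim\mathcal E_{P_t}(h)^{1/\rho}$ over a class $\mathcal H$ of VC dimension $d$. Suppose also that all tasks satisfy a noise condition with parameter $\beta\in[0,1]$ and share an optimal classifier. Then the minimax rate is, up to logarithmic factors,

$$\Big(\frac d{nN}\Big)^{1/((2-\beta)\rho)}.\tag{1}$$

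Their no-free-lunch theorem concerns *adaptivity*: when exponents differ across sources and are unknown, such rates can be out of reach.

We ask how far the positive result (1) extends. The shared optimum is the natural assumption to remove. For $N=1$ it does not affect the rate [HK19]. For general $N$ and $\beta>0$, the remaining conditions imply that the optimal classifiers of all sources agree almost surely under the target. So the assumption only adds agreement on points that the target never sees. Pooling may fail without it, but one could hope that another procedure recovers (1), since each source by itself identifies a target-optimal classifier.

We show that no procedure does. The main messages are as follows.

- *Oracle aggregation gains at most a power of $\log N$.* This holds for linear classifiers, all $\beta$, and arbitrary known exponents and sample sizes (Theorem 1). It includes $\beta=1$, where pooling is nearly optimal under a shared optimum.
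- *The logarithmic gain is real, and it saturates.* Without noise, the worst-case rate stays at $d/n$ until $\ln N$ is of order $d$. It then decreases as $d^2/(n\ln N)$ and stops at $(d/n)^2$ (Theorem 2). The lower bound holds even when all tasks are labelled by the same function. The same exponential threshold on $N$ appears for every $\beta<1$ (Theorem 3).
- *The assumption cannot be weakened substantially.* Requiring a common optimum for every $r$ sources replaces $N$ by $r$ in (1), already for noise-free tasks (Theorem 4).

### Background and Related Work

For the class studied here, the best bounds we know of were the lower bound (1) and the rate of a single dataset, which differ by a power of $N$. Different optima are treated for one source in [HK19, HK24]. Hanneke and Xu [HX26] extend the impossibility of adaptivity to large $n$, with $N$ at least exponential in $n$, and keep the shared optimum. Chakraborty and Maity [CM26] quantify the cost of adaptation in parametric estimation. In these two works the difficulty comes from not knowing which sources are good, and in [KFAL20] it comes from corrupted data. Our lower bounds hold when all sources are equally good, are known to be so, and are sampled i.i.d. They concern a larger class than the adaptivity results, and do not imply them.

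The closest work in spirit is on meta-learning with few samples per task [ABB+24, AHMS24]. There, each task has its own optimum and the goal is to select a class containing good hypotheses. Alon et al. [AHMS24] show that, with infinitely many tasks, the worst-case error of meta-ERM either vanishes for large $n$ or is at least $1/(n+1)$ infinitely often. That lower bound is specific to ERM. Ours apply to every learner, and the resulting limit is of order $n^{-2}$.

Several ideas come from elsewhere. Lemma 2 is a continuous version, with an added uniqueness promise, of the threshold degree lower bound for surjectivity [BT19, SW19], a line of work going back to [MP69]. We give a short direct proof. Moment matching and Chebyshev estimators are standard in functional estimation [CL11, WY19]. They produce a similar dependence on $\min\{n,\ln N\}$ when learning a population of coins [VKVK19]. Hiding a bit in the coset of a code is the wiretap scheme of [OW84].

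**Paper Outline.** Sections 2 and 3 give definitions, and Section 4 states the results. The lower and upper bounds of Theorems 1–3 are proved in Sections 5 and 6. Section 7 proves Theorem 4.

## 2 Basic Classification Concepts

Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$.

**Definition 1.** The **risk** of a classifier $f$ under $P$ is $R_P(f)\doteq P(f(X)\ne Y)$. Its **excess risk** is $\mathcal E_P(f)\doteq R_P(f)-R_P(h_P^*)$, where $h_P^*$ minimizes $R_P$ over $\mathcal H$ and is assumed to exist. We call $P$ **noise-free** if $R_P(h^*_P)=0$.

**Definition 2.** Let $\beta\in[0,1]$ and $C_\beta\ge2$. A distribution $P$ satisfies the **Bernstein class condition** $(C_\beta,\beta)$ if
$$P(h\neq h_P^*)\le C_\beta\,\mathcal E_P(h)^\beta\qquad\text{for all }h\in\mathcal H.$$

The condition is vacuous for $\beta=0$, and noise-free distributions satisfy it with $\beta=1$.

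We write $\log x\doteq\max\{\ln x,1\}$. The letter $c$ denotes positive universal constants, and $C$ denotes constants depending only on $C_\beta$ and on the constant $C_\rho$ below.

The following bound for empirical risk minimization (ERM) is standard; see [MN06] or [HK22, Lemma 2]. The finite case follows from Bernstein's inequality and a union bound.

**Lemma 1.** *Under the Bernstein class condition, ERM on $n$ i.i.d. samples has excess risk at most $C(\Gamma/n)^{1/(2-\beta)}$ with probability at least $1-\delta$. One can take $\Gamma=d\log(n/d)+\log(1/\delta)$ if $\mathcal H$ has VC dimension at most $d$, and $\Gamma=\log(|\mathcal H|/\delta)$ if $\mathcal H$ is finite.*

## 3 Multitask Setting

A learner receives independent datasets $Z_t\sim P_t^{n_t}$, $t\in[N+1]$. The target is $\mathcal D\doteq P_{N+1}$, and its sample size $n_{\mathcal D}\doteq n_{N+1}$ may be $0$.

### 3.1 Relating Sources to Target

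**Definition 3** ([HK19]). Let $1\le\rho<\infty$ and $C_\rho\ge2$. A source $P$ has **transfer exponent** $(C_\rho,\rho)$ if
$$\mathcal E_{\mathcal D}(h)\le C_\rho\,\mathcal E_P(h)^{1/\rho}\qquad\text{for all }h\in\mathcal H.$$

### 3.2 Multisource Class

The classes of [HK22] are defined by three conditions.

- (A1) Some $h^*\in\mathcal H$ is optimal for all of $P_1,\dots,P_{N+1}$.
- (A2) Each source $P_t$ has transfer exponent $(C_\rho,\rho_t)$. We set $\rho_{N+1}=1$.
- (A3) Every $P_t$, $t\in[N+1]$, satisfies the Bernstein class condition $(C_\beta,\beta)$.

**Definition 4.** Given these parameters, $\mathcal M$ is the class of all $\Pi=\prod_tP_t^{n_t}$ satisfying (A2) and (A3). Its **minimax rate** is
$$\mathfrak R(\mathcal M)\doteq\inf\Big\{\epsilon:\ \text{some learner }\hat h\text{ has }\sup_{\Pi\in\mathcal M}\Pi\big(\mathcal E_{\mathcal D}(\hat h)>\epsilon\big)\le\tfrac14\Big\}.$$

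The learner knows all parameters of $\mathcal M$. Our upper bounds use learners with output in $\mathcal H$. Our lower bounds also hold for randomized learners that output arbitrary classifiers and know the marginal $\mathcal D_X$.

**Remark 1** (What is removed). By (A2), each $h^*_{P_t}$ is optimal for $\mathcal D$. If $\beta>0$, then (A3) gives $\mathcal D(h^*_{P_t}\ne h^*_{\mathcal D})=0$. In that case (A1) holds automatically whenever the source marginals are absolutely continuous with respect to $\mathcal D_X$.

### 3.3 Additional Notation

We write $\mathcal M_\beta$ for the class with $n_t=n$ and $\rho_t=\rho$ for all $t\in[N]$, and $n_{\mathcal D}=0$. We write $\mathcal M_{\rm free}\subset\mathcal M_1$ for the subclass in which all tasks are noise-free. Set
$$\ell(d)\doteq\min\{n,\ d+\ln N\},\qquad \bar d\doteq\ln(16|\mathcal H|)\ \text{ for finite }\mathcal H.$$
We use $a\wedge b$ for the minimum, $\rm TV$ for total variation distance, and the convention $1/0=\infty$.

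## 4 Results Overview

### 4.1 Minimax Rates

**Theorem 1** (The best single dataset is nearly optimal). *Let $\mathcal H$ be the class of homogeneous linear classifiers on $\mathbb R^d$, $d\ge3$. For any parameters of $\mathcal M$, put $\epsilon_t\doteq(1\wedge d/n_t)^{1/(2-\beta)}$. Then*
$$c\min_{t\in[N+1]}\Big(\frac{\epsilon_t}{\log^3N}\Big)^{1/\rho_t}\ \le\ \mathfrak R(\mathcal M)\ \le\ C\min_{t\in[N+1]}\big(\epsilon_t\log(n_t/d)\big)^{1/\rho_t}.$$
*Moreover, if $n_{\mathcal D}=0$ and all $n_t\le n$, then $\mathfrak R(\mathcal M)\ge c/n^2$ for every $N$.*

In the lower bound, the Bayes classifier of every task is linear. For $\beta=1$, the label noise is at most $1/4$ everywhere.

The idea is as follows. Each source has a *hole*, a point at which it produces unusually few negative examples. The hole varies from source to source, but always lies on the same one of two sides, and that side determines a target label. Any one source reveals the side, given enough samples. However, the sources can be drawn so that all low-order moments of their probability vectors are the same for both sides. Only high-order moments carry information, and exponentially many datasets are needed to estimate them.

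### 4.2 The Value of Many Tasks

We next determine the dependence on $N$ that Theorem 1 leaves inside logarithmic factors.

**Theorem 2** (Noise-free tasks).

*(a) Let $n\ge d\ge2$ and $N\ge1$ be integers, and let $\ell=\ell(d)$. There is a class $\mathcal H$ of VC dimension at most $d$, with $\bar d\le Cd\log(\ell/d)$, for which*
$$\mathfrak R(\mathcal M_{\rm free})\ge c\Big(\frac{d^2}{n\,\ell}\Big)^{1/\rho}.$$
*This remains true if all $N+1$ tasks must be labelled by one function, not necessarily in $\mathcal H$.*

*(b) For every finite class $\mathcal H$,*
$$\mathfrak R(\mathcal M_{\rm free})\le C\Big(\frac{\bar d^{\,2}}{n\,\ell(\bar d)}\Big)^{1/\rho}.$$

On the class in (a), the two bounds differ by a factor at most $C\log^2(\ell/d)$. This is at most $C(\log\log N)^2$, and is constant when $N\le e^d$.

The learner in (b) maximizes a sum, over sources, of an oscillating function of the number of mistakes that $h$ makes on $Z_t$. It does not need to know $\rho$.

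**Theorem 3** (Noisy tasks). *Let $\beta\in[0,1]$.*

*(a) For the class of Theorem 2(a),*
$$\mathfrak R(\mathcal M_\beta)\ge c\Big[\Big(\frac dn\Big)^{\frac1{2-\beta}}\Big(\frac d\ell\Big)^{3}\Big]^{1/\rho}.$$

*(b) For every finite class $\mathcal H$,*
$$\mathfrak R(\mathcal M_\beta)\le C\Big[\Big(\frac{\bar d}n\Big)^{\frac1{2-\beta}}\Big(\frac{\bar d}{\ell(\bar d)}\Big)^{\frac{1-\beta}{2-\beta}}\Big]^{1/\rho}.$$

Thus, for a class of log-cardinality $O(d)$, using $e^d$ sources improves on ERM over one source by at most a constant factor. For $\beta<1$, the worst-case rate improves by an unbounded factor once $\ln N$ and $n$ are both large compared with the log-cardinality.

### 4.3 Partially Shared Optima

For $1\le r\le N$, let $\mathcal M^{(r)}_{\rm free}\subset\mathcal M_{\rm free}$ be the subclass in which every $r$ sources have a common optimal classifier. The case $r=1$ imposes nothing, and $r=N$ is (A1).

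**Theorem 4** (Only $r$ datasets can be aggregated). *Let $n\ge d\ge2$. There is a class $\mathcal H$ of VC dimension at most $d$ for which*
$$c\Big(\frac d{nr\log^3N}\Big)^{1/\rho}\ \le\ \mathfrak R(\mathcal M^{(r)}_{\rm free})\ \le\ C\Big(\frac{d\log(nr/d)}{nr}\Big)^{1/\rho}.$$
*The upper bound holds for every class of VC dimension at most $d$.*

In particular, (1) fails by a power of $N$ even if every $N^{0.99}$ of the sources share an optimum.

**Remark 2** (What remains open). Theorem 3 does not determine the exact power of $d/\ell$, and its upper bound shows no gain for noisy tasks with $\beta=1$. We do not know whether VC dimension can replace $\bar d$ in Theorems 2(b) and 3(b). The classes in Theorems 2–4 depend on the problem parameters, whereas the class in Theorem 1 is fixed.

## 5 Lower Bound Analysis

We use two standard facts. By the Markov brothers' inequality, a polynomial of degree at most $k$, bounded in absolute value by $M$ on an interval of length $a$, has derivative bounded by $2k^2M/a$ there. By Chernoff's bound, a binomial or Poisson variable $T$ with mean at most $L/8$ satisfies
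$$\mathbb P(T>L)\le(e/8)^L\le e^{-L}.\tag{2}$$

Call two priors on vectors **$k$-matched** if every polynomial of degree at most $k$ has the same expectation under both.

### 5.1 Hiding a Hole

**Lemma 2.** *Let $k\ge1$ and $K=6k^2$. Let $F$ be the set of probability vectors in $\mathbb R^K$ with all coordinates at least $1/(2K)$. Let $G$ be the set of those with one coordinate equal to $0$ and all others at least $1/(2K)$. There are finitely supported, $k$-matched priors $\mu_F$ on $F$ and $\mu_G$ on $G$.*

*Proof.* Map each vector to its monomials of degree at most $k$. The convex hulls of the images of $F$ and $G$ are compact, and we must show that they intersect. If they do not, strict separation gives a polynomial $g$ of degree at most $k$ that is positive on $F$ and negative on $G$.

Let $q^*$ maximize $g$ on $F$, with value $M>0$. Write $q^*=\frac12(\mathbf 1/K+v)$, where $v$ is a probability vector, and choose $i$ with $v_i\le1/K$. Put $v'=(v-v_ie_i)/(1-v_i)$ and
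$$q(s)=\tfrac12\big(\mathbf 1/K+se_i+(1-s)v'\big),\qquad\phi(s)=g(q(s)).$$
Then $q(s)\in F$ for $s\in[0,1]$, $q(v_i)=q^*$, and $q(-1/K)\in G$.

Let $M'$ be the maximum of $|\phi|$ on $[-1/K,1]$. On this interval, $|\phi'|\le2k^2M'=KM'/3$. Since $|\phi|\le M$ on $[0,1]$, we get $M'\le M+M'/3$, so $M'\le3M/2$. Therefore
$$M<\phi(v_i)-\phi(-1/K)\le\frac2K\cdot\frac{KM'}3\le M,$$
a contradiction. ∎

**Construction.** Fix $m,k\ge1$, and let $K=6k^2$ and $J=2Km$. Take $J$ points
$$\Omega=\{x_{j,s,i}:\ j\in[m],\ s\in\{\pm1\},\ i\in[K]\}.$$
We call $j$ the *block* of a point, $s$ its *side*, and $(j,s)$ its *half-block*. We also take a point $x_0$ that every hypothesis labels $-1$.

For $\sigma\in\{\pm1\}^m$, define a prior $\pi_\sigma$ on probability vectors $q$ over $\Omega$. Each half-block has mass $1/(2m)$. The conditional distributions within half-blocks are drawn independently, from $\mu_G$ on $(j,\sigma_j)$ and from $\mu_F$ on $(j,-\sigma_j)$. Two properties follow.

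- (P1) Block $j$ has exactly one point of mass $0$, its *hole*, which lies on side $\sigma_j$. Every other point has mass at least $1/(2J)$.
- (P2) The expectation of a monomial in $q$ is a product over blocks. The factor for block $j$ does not depend on $\sigma_j$ if the monomial has degree at most $k$ in that block.

### 5.2 Noisy Sources

Given $\alpha\in(0,1]$, let $\gamma=\alpha^{1-\beta}$, $p=\alpha^\beta/(7J)$ and $y_x=6Jq_x-1$. Define
$$P_q^\alpha(x,+1)=p,\qquad P^\alpha_q(x,-1)=p(1+\gamma y_x),\qquad x\in\Omega.$$
These masses sum to $Jp(2+5\gamma)\le\alpha^\beta$, a value that does not depend on $q$. The remaining mass goes to $(x_0,-1)$.

**Lemma 3.** *Suppose $q$ satisfies (P1), and some $h^*\in\mathcal H$ is positive, within $\Omega$, exactly at the holes. Then $h^*$ is a Bayes classifier for $P^\alpha_q$. Each point of $\Omega$ at which $h\ne h^*$ contributes at least $\alpha/(7J)$ to the excess risk of $h$. The Bernstein class condition $(2,\beta)$ holds.*

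*Proof.* We have $y_x=-1$ at holes and $y_x\ge2$ elsewhere. So $h^*$ is Bayes, and disagreeing with it at $x$ costs $p\gamma|y_x|\ge\alpha/(7J)$. The mass of $x$ is $p(2+\gamma y_x)\le2p|y_x|$. Hence, if $h$ has excess risk $\mathcal E$,
$$P_q^\alpha(h\ne h^*)\le\min\{2\mathcal E/\gamma,\ \alpha^\beta\}\le(2\mathcal E/\gamma)^\beta\,\alpha^{\beta(1-\beta)}\le2\mathcal E^\beta.\qquad∎$$

**Lemma 4.** *Let $\kappa\ge1$ be an integer and $I\subset[m]$. Let $\pi,\pi'$ be $\kappa$-matched priors on vectors $q$ that give mass $1/(2m)$ to each half-block. Suppose that, outside the blocks in $I$, $q$ takes the same fixed value under both priors. If*
$$n\,\alpha^{2-\beta}k^2\,|I|/m\le\kappa/700,$$
*then ${\rm TV}\big(\mathbb E_\pi(P_q^\alpha)^n,\ \mathbb E_{\pi'}(P^\alpha_q)^n\big)\le e^{-\kappa}$. If $n\le\kappa$, the distance is $0$ for every $\alpha$.*

*Proof.* Write $P_q=P_q^\alpha$. Probabilities under $P_q^n$ are polynomials of degree at most $n$ in $q$, which gives the last claim.

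Let $q^0$ equal $1/J$ on the blocks in $I$ and the fixed value elsewhere, and let $P^0=P_{q^0}$. The signed measure $P_q-P^0$ is supported on pairs $(x,-1)$ with $x$ in these blocks, where $P^0\ge p$. Summing over those pairs, define
$$B(q,q')=\sum\frac{(P_q-P^0)(P_{q'}-P^0)}{P^0}.$$
On each half-block, $\sum(q_x-1/J)^2\le\sum q_x^2\le1/(4m^2)$. By Cauchy–Schwarz,
$$|B(q,q')|\le\frac{(6Jp\gamma)^2}p\cdot\frac{|I|}{2m^2}=\frac{216}7\,\alpha^{2-\beta}k^2\frac{|I|}m\le\frac\kappa{e^3n}.$$

Let $\nu=\pi-\pi'$. Cauchy–Schwarz under $(P^0)^n$ gives
$$4\,{\rm TV}^2\le\iint\big(1+B(q,q')\big)^n\,d\nu(q)\,d\nu(q')=\sum_{i=0}^n\binom ni\iint B^i\,d\nu\,d\nu.$$
Since $B$ is affine in $q$, the terms with $i\le\kappa$ vanish. Using $\binom ni\le(en/i)^i$, the remaining terms sum to at most $4\sum_{i>\kappa}e^{-2i}\le4e^{-2\kappa}$. ∎

### 5.3 Linear Classifiers

*Proof of the lower bounds in Theorem 1.* Let $h_w(x)=+1$ if and only if $w\cdot x>0$. Take $m=\lfloor d/3\rfloor$, $k=\lceil\ln(8N)\rceil$ and $x_0=0$.

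**Geometry.** Assign three coordinates to each block, and choose distinct angles $\theta_1,\dots,\theta_K\in(0,\pi/2)$. In the coordinates of block $j$, with zeros elsewhere, set
$$x_{j,s,i}=(s\cos\theta_i,\ \sin\theta_i,\ 1),\qquad z_j=(1,0,0).$$
Each of finitely many points on a circle can be cut off from the others by a line. Hence, for any choice of one hole per block, some $h_w$ is positive within $\Omega$ exactly at the holes. Also $x_{j,s,i}-x_{j,-s,i}=2s\cos\theta_i\,z_j$, so
$$h_w(x_{j,s,i})=+1\ \text{ and }\ h_w(x_{j,-s,i})=-1\quad\Longrightarrow\quad h_w(z_j)=s.\tag{3}$$

**Distributions.** Set
$$\alpha_t=\Big(1\wedge\frac m{700\,k\,n_t}\Big)^{\frac1{2-\beta}},\qquad \epsilon=\Big(1\wedge\frac m{128\,n_{\mathcal D}}\Big)^{\frac1{2-\beta}}\wedge\min_{t\in[N]}\Big(\frac{\alpha_t}{84k^2}\Big)^{1/\rho_t}.$$
Draw $\sigma$ uniformly from $\{\pm1\}^m$, then draw $q_1,\dots,q_N$ independently from $\pi_\sigma$, and let $P_t=P^{\alpha_t}_{q_t}$. The target gives mass $\epsilon^\beta/m$ to each $z_j$, with $\mathbb E[Y\mid z_j]=\sigma_j\epsilon^{1-\beta}$. Its remaining mass is on $(x_0,-1)$.

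Every such draw lies in $\mathcal M$. To see this, let $u(h)$ be the fraction of blocks with $h(z_j)\ne\sigma_j$. For $h\in\mathcal H$ we have $\mathcal E_{\mathcal D}(h)=\epsilon u(h)$ and $\mathcal D(h\ne h^*_{\mathcal D})=\epsilon^\beta u(h)$. Together with Lemma 3, this gives (A3). If $h(z_j)\ne\sigma_j$, then by (3), $h$ disagrees with the Bayes classifier of $P_t$ at the hole of block $j$ or at its mirror image. Therefore
$$\mathcal E_{P_t}(h)\ge u(h)\,m\cdot\frac{\alpha_t}{7J}=u(h)\frac{\alpha_t}{84k^2}\ge\big(\epsilon\,u(h)\big)^{\rho_t},$$
which gives (A2).

**Testing.** Fix $j$. Condition on the other coordinates of $\sigma$, and on all the $q_t$ outside block $j$. We compare the laws of the data under $\sigma_j=+1$ and $\sigma_j=-1$. In each case the datasets are independent.

By (P2) and Lemma 4, with $I=\{j\}$ and $\kappa=k$, the sources contribute total variation at most $Ne^{-k}\le1/8$. For one target sample, the squared Hellinger distance $\sum(\sqrt P-\sqrt{P'})^2$ is at most $2\epsilon^{2-\beta}/m$. So the target dataset contributes at most $(2n_{\mathcal D}\epsilon^{2-\beta}/m)^{1/2}\le1/8$.

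Every learner therefore mislabels $z_j$ with probability at least $3/8$. Thus $\mathbb E\,u(\hat h)\ge3/8$, and since $u\le1$,
$$\mathbb P\big(u(\hat h)\ge1/8\big)\ge2/7>1/4.\tag{4}$$
Any classifier $f$ has $\mathcal E_{\mathcal D}(f)\ge\epsilon u(f)$, so $\mathfrak R(\mathcal M)\ge\epsilon/8$. The first lower bound follows from $m\ge d/5$, $\alpha_t\ge\epsilon_t/(3500k)$ and $k\le5\log N$.

For the last claim, repeat the argument with $k=n$ and all $\alpha_t=1$. The total variation is now $0$ by Lemma 4, and $\epsilon\ge1/(84n^2)$. ∎

### 5.4 Sharing One Label Across Blocks

So far each target label is hidden in one block, from moments of degree up to $k$. To obtain the factor $d^2$, we spread a single label over all $m$ blocks, so that it is hidden up to degree of order $mk$.

**Lemma 5.** *Let $m\ge1$ and $b=\lfloor m/10\rfloor+1$. There are nonempty sets $\Sigma_+,\Sigma_-\subset\{\pm1\}^m$ at Hamming distance at least $b$, such that any $b-1$ coordinates of a uniform element of either set are uniformly distributed.*

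*Proof.* This is the Gilbert–Varshamov argument. In $\mathbb F_2^m$, a ball of radius $m/10$ has size $V\le2^{0.47m}$. Take a subspace $U$ that is maximal among those whose nonzero elements all have weight above $m/10$. By maximality, the balls around $U$ cover the space. Hence $|U|\ge2^m/V$ and $|U^\perp|\le V$.

Since $V^2<2^m$, some vector $v$ is at distance above $m/10$ from $U^\perp$. Take $\Sigma_+=U^\perp$ and $\Sigma_-=v+U^\perp$. No nonzero element of $U$ is supported on $b-1$ coordinates, which gives uniformity. ∎

**Construction.** Let $m=d-1$, $k=\lceil\ell/b\rceil$ and $\kappa=bk$. Since $b\ge d/20$ and $\ell\ge d$, we have
$$\kappa\ge\ell,\qquad k\le21\ell/d.\tag{5}$$

The domain is $\Omega\cup\{x_0,z\}$. A hypothesis chooses $\omega\in\{\pm1\}$ and one point in each block, such that the vector of their sides lies in $\Sigma_\omega$. It labels these $m$ points $+1$, gives $z$ the label $\omega$, and labels everything else $-1$. Each hypothesis has at most $d$ positive points, so the VC dimension is at most $d$. Also $|\mathcal H|\le(12k^2)^m$, so $\bar d\le Cd\log(\ell/d)$.

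Let $\bar\pi_\omega$ be the average of $\pi_\sigma$ over $\sigma\in\Sigma_\omega$. These priors have two properties.

- (Q1) *They are $\kappa$-matched.* A monomial of degree at most $bk$ has degree above $k$ in at most $b-1$ blocks. By (P2), its expectation under $\pi_\sigma$ depends only on those coordinates of $\sigma$, and these are uniform for both values of $\omega$.
- (Q2) *If $q\sim\bar\pi_\omega$, the hypothesis that chooses the holes lies in $\mathcal H$ and labels $z$ by $\omega$. Every $h\in\mathcal H$ with $h(z)\neq\omega$ is positive on at least $b$ points of $\Omega$ that are not holes.* This follows from the distance between $\Sigma_+$ and $\Sigma_-$.

In the next two proofs, $\omega$ is uniform and $q_1,\dots,q_N$ are independent draws from $\bar\pi_\omega$. The target has mass $\epsilon$ on $(z,\omega)$ and $1-\epsilon$ on $(x_0,-1)$.

*Proof of Theorem 2(a).* Let $W=\ell/(8n)$. Source $t$ has marginal $Wq_t$ on $\Omega$ and mass $1-W$ at $x_0$, and all its labels are $-1$. By (Q2), all tasks are noise-free. They are all labelled by the function equal to $\omega$ at $z$ and $-1$ elsewhere.

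If $h(z)=\omega$, then $\mathcal E_{\mathcal D}(h)=0$. Otherwise, (P1) and (Q2) give $\mathcal E_{P_t}(h)\ge Wb/(2J)\ge W/(240k^2)$. So (A2) holds with $\epsilon=(W/(240k^2))^{1/\rho}$.

The number $T$ of points of $Z_t$ that fall in $\Omega$ is ${\rm Binomial}(n,W)$, independently of $q_t$. By (Q1), given any value $T\le\kappa$, the law of $Z_t$ does not depend on $\omega$. If $\ell=n$, then $T\le\kappa$ always. Otherwise (2) gives $\mathbb P(T>\kappa)\le e^{-\ell}=e^{-d}/N$.

The two laws of the full data are thus within total variation $e^{-2}$. Any learner mislabels $z$ with probability at least $(1-e^{-2})/2>1/4$. Hence $\mathfrak R(\mathcal M_{\rm free})\ge\epsilon$, and (5) gives $\epsilon^\rho\ge c\,d^2/(n\ell)$. ∎

*Proof of Theorem 3(a).* Use the sources $P_t=P^\alpha_{q_t}$, with $\alpha^{2-\beta}=\ell/(700nk^2)$. By Lemma 3 and (Q2), condition (A3) holds, and $h(z)\ne\omega$ implies
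$$\mathcal E_{P_t}(h)\ge\frac{b\alpha}{7J}\ge\frac\alpha{840k^2}.$$
So (A2) holds with $\epsilon=(\alpha/(840k^2))^{1/\rho}$.

Apply Lemma 4 with $I=[m]$. The total variation per source is $0$ if $\ell=n$, and at most $e^{-d}/N$ otherwise. As before, $\mathfrak R(\mathcal M_\beta)\ge\epsilon$. By (5),
$$\epsilon^\rho\ge c\Big(\frac{d^2}{n\ell}\Big)^{\frac1{2-\beta}}\Big(\frac d\ell\Big)^2\ge c\Big(\frac dn\Big)^{\frac1{2-\beta}}\Big(\frac d\ell\Big)^3.\qquad∎$$

## 6 Upper Bound Analysis

For the upper bound in Theorem 1, run ERM on the dataset attaining the minimum, and apply Lemma 1 and (A2).

Now let $\mathcal H$ be finite and $\ell=\ell(\bar d)$. If $\ell\le80\bar d$, Theorems 2(b) and 3(b) also follow from ERM on one source. So assume $\ell>80\bar d$. Then
$$\ln N\ge\ell-\bar d\ge\ell/2,\qquad\text{so}\qquad\sqrt N\ge e^{\ell/4}\ge(16|\mathcal H|)^3.\tag{6}$$

There may be no hypothesis that is good for most sources. By (A2), it suffices to find one that is good for *some* source, without knowing which.

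**Lemma 6.** *Let $(S_t(h))_{h\in\mathcal H}$, $t\in[N]$, be independent random vectors of scores, with means $\phi_t(h)\ge0$ and with $\mathbb E\,S_t(h)^2\le\sqrt N$. Suppose that, for each $t$,*
$$M_t\doteq\max_h\phi_t(h)\ge1,\qquad\text{and}\qquad\mathcal E_{P_t}(h)>\epsilon\ \Longrightarrow\ \phi_t(h)\le\frac{M_t}{4|\mathcal H|}.$$
*Then, with probability at least $7/8$, every maximizer $\hat h$ of $\sum_tS_t(h)$ satisfies $\mathcal E_{\mathcal D}(\hat h)\le C_\rho\,\epsilon^{1/\rho}$.*

*Proof.* Let bars denote averages over $t$. Since $\sum_h\bar\phi(h)\ge\bar M$, some $h$ has $\bar\phi(h)\ge\bar M/|\mathcal H|$. Any $h$ with $\mathcal E_{P_t}(h)>\epsilon$ for all $t$ has $\bar\phi(h)\le\bar M/(4|\mathcal H|)$. These values differ by at least $3/(4|\mathcal H|)$.

By Chebyshev's inequality, a union bound and (6), all $|\bar S(h)-\bar\phi(h)|$ are at most $1/(4|\mathcal H|)$, except with probability $16|\mathcal H|^3/\sqrt N\le1/8$. On this event, $\mathcal E_{P_t}(\hat h)\le\epsilon$ for some $t$, and (A2) applies. ∎

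### 6.1 Noise-Free Tasks

*Proof of Theorem 2(b).* Set
$$k=\lfloor\ell/40\rfloor,\qquad w=\frac{8k}n,\qquad\epsilon=\frac{2\bar d^{\,2}}{nk}.$$
Then $k\ge\ell/80\ge\bar d$, $2k<n$, and $\sqrt{\epsilon/w}=\bar d/(2k)\le1$. With $T_k$ the Chebyshev polynomial of degree $k$, define
$$Q(v)=\frac{T_k\big(1+2(\epsilon-v)/w\big)}{T_k(1+2\epsilon/w)},\qquad Q(v)^2=\sum_{i=0}^{2k}a_iv^i.$$
Let $\psi(i)=a_i/\binom ni$ for $i\le2k$, and $\psi(i)=0$ otherwise. The score is
$$S_t(h)=\psi(\text{number of mistakes of }h\text{ on }Z_t).$$

**Means.** Let $R=R_{P_t}(h)=\mathcal E_{P_t}(h)$. If $R=1$, the mean is $\psi(n)=0$. Otherwise, with $v=R/(1-R)$,
$$\phi_t(h)=\sum_ia_iR^i(1-R)^{n-i}=(1+v)^{-n}Q(v)^2\ge0.$$
This equals $1$ at $R=0$, so $M_t\ge1$.

Suppose $R>\epsilon$, so that $v>\epsilon$. Recall that $|T_k(x)|\le1$ for $|x|\le1$, and $|T_k(x)|\le(2|x|)^k$ otherwise. The numerator of $Q(v)$ is therefore bounded in absolute value by
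$$\max\{1,4v/w\}^k\le\Big(1+\frac{nv}{2k}\Big)^k\le(1+v)^{n/2},$$
where the last step is Bernoulli's inequality. For $a\in[0,1]$ we have $T_k(1+2a)\ge\frac12(1+2\sqrt a)^k\ge\frac12e^{k\sqrt a}$. Hence
$$\phi_t(h)\le T_k(1+2\epsilon/w)^{-2}\le4e^{-\bar d}=\frac1{4|\mathcal H|}.$$

**Second moments.** All roots of $Q$ are real and positive, so the $a_i$ alternate in sign. Thus
$$\sum_i|a_i|w^i=Q(-w)^2\le T_k(5)^2\le100^k.$$
For $i\le2k$ we have $\binom ni\ge(n/(2k))^i\ge w^{-i}$. It follows that $\psi(i)^2\le10^{4k}\le e^{\ell/4}\le\sqrt N$.

Lemma 6 now applies, with $\epsilon\le160\,\bar d^{\,2}/(n\ell)$. ∎

### 6.2 Noisy Tasks

With noise, the optimal risk of each source is unknown, so we score $h$ against a preliminary estimate.

*Proof of Theorem 3(b).* Take two disjoint parts of each dataset, of size $n'=\lfloor n/2\rfloor$ each. Let $g_t$ be the ERM on the first part of $Z_t$. With probability at least $7/8$,
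$$\mathcal E_{P_t}(g_t)\le\tau\doteq C_1(\ell/n)^{1/(2-\beta)}\qquad\text{for all }t,$$
for a constant $C_1\ge1$ depending only on $C_\beta$. This is trivial if $\ell=n$, and otherwise follows from Lemma 1 with $\delta=1/(8N)$. Condition on first parts for which it holds.

Let $\lambda=\tau^{1-\beta}/(8C_\beta C_1^2)$, so that $\lambda\le1/2$. Define, with the product taken over the second part of $Z_t$,
$$S_t(h)=\prod_{(x,y)}\Big(1-\lambda\big(\mathbb 1\{h(x)\ne y\}-\mathbb 1\{g_t(x)\ne y\}\big)\Big).$$

**Means.** Write $\mathcal E=\mathcal E_{P_t}(h)$ and $\mathcal E_0=\mathcal E_{P_t}(g_t)$. Then $\phi_t(h)=(1+\lambda\mathcal E_0-\lambda\mathcal E)^{n'}$. Hence $M_t=(1+\lambda\mathcal E_0)^{n'}\ge1$ and $\phi_t(h)\le M_t\,e^{-n'\lambda\mathcal E/2}$. The conditions on means in Lemma 6 therefore hold with $\epsilon=2\bar d/(n'\lambda)$.

**Second moments.** By the Bernstein class condition and the inequality $\tau^{1-\beta}\mathcal E^\beta\le\tau+\mathcal E$,
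$$\lambda\,P_t(h\ne g_t)\le\lambda C_\beta(\mathcal E^\beta+\tau^\beta)\le\mathcal E+2\tau.$$
Consequently,
$$\mathbb E\,S_t(h)^2=\big(1+2\lambda(\mathcal E_0-\mathcal E)+\lambda^2P_t(h\ne g_t)\big)^{n'}\le e^{2n\lambda\tau}\le e^{\ell/4}\le\sqrt N.$$

Lemma 6 applies, and the total failure probability is at most $1/4$. Finally,
$$\epsilon\le C\,\frac{\bar d}n\Big(\frac n\ell\Big)^{\frac{1-\beta}{2-\beta}}=C\Big(\frac{\bar d}n\Big)^{\frac1{2-\beta}}\Big(\frac{\bar d}\ell\Big)^{\frac{1-\beta}{2-\beta}}.\qquad∎$$

## 7 Impossibility of Aggregation Beyond $r$ Sources

We now prove Theorem 4. For the upper bound, any $r$ sources together with the target satisfy (A1)–(A3) with $\beta=1$. Under these conditions, [HK22, Theorem 7] states that, with probability at least $1-\delta$, ERM on the $nr$ pooled samples has target excess risk at most
$$C_\rho\Big(C\,\frac{d\log(nr/d)+\log(1/\delta)}{nr}\Big)^{1/\rho}.$$

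For the lower bound, each source must have so many holes that any $r$ sources have one in common. We use a one-dimensional variant of Lemma 2. Below, $\delta_a$ is the point mass at $a$.

**Lemma 7.** *Let $L\ge1$ be an integer, $\eta\in(0,1)$, $w>0$ and $w_0=\eta w/(4L^2)$. There are probability measures $\nu_0,\nu_1$ on $[w_0,w]$ such that*
$$\lambda_0=(1-\eta)\delta_0+\eta\nu_0\qquad\text{and}\qquad\lambda_1=(1-\eta)\delta_{w_0}+\eta\nu_1$$
*are $L$-matched.*

*Proof.* Let $\phi$ be a polynomial of degree at most $L$ with $|\phi|\le1$ on $[w_0,w]$. Let $M'$ be the maximum of $|\phi|$ on $[0,w]$. The Markov brothers' inequality gives $M'\le1+\eta M'/2$, so $M'\le2$ and $|\phi(w_0)-\phi(0)|\le\eta$.

The functional $\phi\mapsto(1-\eta)(\phi(w_0)-\phi(0))/\eta$ thus has norm at most $1$ on polynomials of degree at most $L$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure on $[w_0,w]$ of variation norm at most $1$. This measure has total mass $0$. Add a common nonnegative measure to its positive and negative parts to obtain probability measures $\nu_0$ and $\nu_1$. ∎

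*Proof of the lower bound in Theorem 4.* Set
$$m=\lfloor d/2\rfloor,\quad L=\lceil10\log N\rceil,\quad K=(r+1)L,\quad\eta=\frac1{8(r+1)},\quad w=\frac1{64n},$$
and take $w_0,\lambda_0,\lambda_1$ from Lemma 7.

**Construction.** The domain consists of $x_0$, points $z_1,\dots,z_m$, and the set $\Omega$ of Section 5.1 with this value of $K$. A hypothesis chooses any one point in each block. It labels these points $+1$, labels $z_j$ by the side of the point chosen in block $j$, and labels everything else $-1$. It has at most $2m$ positive points, so the VC dimension is at most $d$.

Draw $\sigma$ uniformly. Independently for each source, draw independent weights $y_x$, from $\lambda_0$ on the half-blocks $(j,\sigma_j)$ and from $\lambda_1$ on the others. Call a point *active* if its weight came from the component $\nu_0$ or $\nu_1$. Condition each half-block on having at most $L$ active points. Since $K\eta=L/8$, inequality (2) shows that this changes the law of a half-block by at most $e^{-L}$ in total variation.

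Give $x_0$ weight $1$. The source marginal is proportional to the weights, and all labels are $-1$. The total weight is at least $1$ and at most $1+2m(Lw+Kw_0)\le L$.

On $(j,\sigma_j)$, each source gives positive mass to at most $L$ points. As $rL<K$, any $r$ sources have a common point of mass $0$ there, for every $j$. So they have a common hypothesis of risk $0$. On $(j,-\sigma_j)$, every point has mass at least $w_0/L$ under every source.

Let $\epsilon=(mw_0/L)^{1/\rho}$. The target has mass $\epsilon/m$ on each $(z_j,\sigma_j)$ and the rest on $(x_0,-1)$. With $u(h)$ as in Section 5.3,
$$\mathcal E_{P_t}(h)\ge u(h)\,mw_0/L\ge\big(\epsilon u(h)\big)^\rho=\mathcal E_{\mathcal D}(h)^\rho.$$
Every draw therefore lies in $\mathcal M^{(r)}_{\rm free}$.

**Testing.** Suppose that, in place of $Z_t$, we observe independent counts ${\rm Poisson}(8nL\,y_x)$, one for each point. In random order, these observations form an i.i.d. sample from $P_t$ whose size is Poisson with mean at least $8nL$. That size is at least $n$, except with probability $e^{-L}$. So any learner can be simulated from the counts, except with probability $Ne^{-L}$.

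A ${\rm Poisson}(8nLy)$ count can be generated as ${\rm Binomial}(T,y/w)$, where $T\sim{\rm Poisson}(L/8)$. Given any value $T\le L$, its probabilities are polynomials of degree at most $L$ in $y$. By Lemma 7 and (2), its laws under $\lambda_0$ and $\lambda_1$ are within total variation $e^{-L}$.

Changing $\sigma_j$ affects only the $2K$ counts of block $j$ in each source. Accounting for the conditioning on active points, it changes the law of all the counts by at most $N(2K+4)e^{-L}$. Since $K\le2NL$, $N^2\le e^{L/5}$ and $L\ge10$,
$$N(2K+5)e^{-L}\le5Le^{-4L/5}\le1/8.$$
Every learner thus mislabels each $z_j$ with probability at least $3/8$, and (4) holds. We conclude that
$$\mathfrak R(\mathcal M_{\rm free}^{(r)})\ge\frac\epsilon8=\frac18\Big(\frac m{2048\,(r+1)\,nL^3}\Big)^{1/\rho}.\qquad∎$$
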